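\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\arccot}{arccot}

\title{A note on the blow up intervals of planar\\ randomly switched linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study, as a function of the switching rate, the Lyapunov exponent of a planar linear system switched between two matrices by a two-state Markov chain. Suppose that the commutator of the matrices is invertible and that none of their convex combinations has two distinct real eigenvalues. We prove that the exponent then has exactly one critical point, which is a maximum. Hence Lagasquie's system has at most one interval of blow up rates, and the exponent of the example of Lawley, Mattingly and Reed has the shape conjectured by Malrieu. For an arbitrary pair of planar matrices, we show that the superlevel sets of the exponent are intervals, for all proportions of time spent in the two states, if and only if the discriminant of the convex combinations does not change sign. Finally we give two Hurwitz $2\times2$ matrices for which the set of rates with a positive exponent is disconnected.
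\end{abstract}

\section{Introduction}

Randomly switched differential equations are among the simplest Piecewise Deterministic Markov Processes in the sense of Davis \cite{dav}. This note deals with the process $(X_t,I_t)\in\dR^2\times\{0,1\}$ given by
\begin{equation}\label{eq:ode}
\dot X_t=A_{I_t}X_t ,
\end{equation}
where $A_0$, $A_1$ are real $2\times2$ matrices. The Markov chain $(I_t)$ jumps from $0$ to $1$ at rate $\beta u$ and from $1$ to $0$ at rate $\beta(1-u)$, with $\beta>0$ and $u\in(0,1)$. Writing $X_t=\Pi_tX_0$, the top Lyapunov exponent is
\[
\chi=\chi(\beta,u)=\lim_{t\to+\infty}\frac1t\log\|\Pi_t\|\quad\text{a.s.}
\]
The system is stable when $\chi<0$ and blows up when $\chi>0$.

Bena\"im, Le Borgne, Malrieu and Zitt \cite{blmz} showed that fast switching between two Hurwitz matrices can cause a blow up, and found a single transition in two symmetric examples. Lawley, Mattingly and Reed \cite{lmr} proved that, for $u=1/2$ and small $a>0$, the pair
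\begin{equation}\label{eq:lmr}
A_0=\begin{pmatrix}-a&1\\0&-a\end{pmatrix},\qquad
A_1=\begin{pmatrix}-a&0\\-1&-a\end{pmatrix}
\end{equation}
is stable for slow and for fast switching, but blows up for some intermediate rate. With block diagonal matrices they also obtained $n$ blow up areas in dimension $2n$. Malrieu conjectured from numerical experiments that, for \eqref{eq:lmr} with $u=1/2$, the derivative $\partial_\beta\chi$ is positive up to a critical rate and negative afterwards \cite[Conjecture 4.3 and Open question 2]{mal}. He also asked whether two $2\times2$ matrices can have several intervals of blow up rates \cite[Open question 3]{mal}.

Looking for such an example, Lagasquie \cite{lag} considered, for $a>0$ and $b>1$,
\begin{equation}\label{eq:lag}
A_0=\begin{pmatrix}-a&b\\-1/b&-a\end{pmatrix},\qquad
A_1=\begin{pmatrix}-a&1/b\\-b&-a\end{pmatrix}.
\end{equation}
The main theorem of \cite{lag} says that $\chi\to-a$ as $\beta\to0$ or $\beta\to+\infty$, and that for given $\beta$ and $u$ some choice of $a$ and $b$ makes $\chi$ positive. Numerical computations there show only one blow up area, but its uniqueness is not proved. Later, for matrices with nonnegative off-diagonal entries, the articles \cite{ms,mss} gave first order expansions of $\chi$ in the fast and slow regimes.

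Our aim is to describe $\chi$ on the whole range of rates. The eigenvalues of $\bar A_u=(1-u)A_0+uA_1$ are $m(u)\pm\sqrt{D(u)}$, where
\[
m(u)=\tfrac12\tr\bar A_u,\qquad D(u)=m(u)^2-\det\bar A_u .
\]
We also set $\kappa=\det(A_0A_1-A_1A_0)$. If $\kappa=0$, then $D$ does not change sign and $\chi$ does not depend on $\beta$ (Lemma \ref{lem:alg}). Our main result covers all the other pairs.

\begin{thm}\label{thm:main}
Let $A_0$, $A_1$ be real $2\times2$ matrices with $\kappa\neq0$.
\begin{enumerate}
\item[(i)] Assume that $D\le0$ on $[0,1]$ and let $u\in(0,1)$. Then $\chi>m(u)$ for all $\beta$, and $\chi\to m(u)$ as $\beta\to0$ or $\beta\to+\infty$. There is a rate $\beta_c>0$ such that
\[
\partial_\beta\chi>0\ \text{ on }(0,\beta_c),\qquad
\partial_\beta\chi<0\ \text{ on }(\beta_c,+\infty),\qquad
\partial_\beta^2\chi(\beta_c,u)<0 .
\]
\item[(ii)] Assume that $D\ge0$ on $[0,1]$. Then $\kappa\,\partial_\beta\chi<0$ for all $\beta>0$ and $u\in(0,1)$.
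\item[(iii)] Assume that $D$ changes sign at $u_0\in(0,1)$. For every $u$ close enough to $u_0$ with $D(u)>0$, there are $\beta_1<\beta_2$ such that
\[
\chi(\beta_2,u)<\lim_{\beta\to+\infty}\chi(\beta,u)=m(u)+\sqrt{D(u)}<\chi(\beta_1,u).
\]
\end{enumerate}
\end{thm}

Replacing $A_i$ by $A_i-a\,\Id$ lowers $\chi$ by $a$ and changes neither $D$ nor $\kappa$. The theorem thus gives at once an exact criterion.

\begin{cor}
Let $A_0$, $A_1$ be any real $2\times2$ matrices. The set $\{\beta>0:\chi(\beta,u)>a\}$ is an interval, possibly empty, for all $a\in\dR$ and all $u\in(0,1)$ if and only if $D$ does not change sign on $[0,1]$.
\end{cor}

For \eqref{eq:lmr} we have $D(u)=-u(1-u)$ and $\kappa=-1$. So (i) proves the shape conjectured by Malrieu; we do not discuss the approximate numerical values given in \cite{mal}. For \eqref{eq:lag} we obtain the following strengthening of the main theorem of \cite{lag}.

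\begin{cor}\label{cor:lag}
Consider the matrices \eqref{eq:lag} with $b>1$, and let $u\in(0,1)$. The function $\beta\mapsto\chi+a$ does not depend on $a$. It increases strictly from $0$ to a maximum $a_c(b,u)$ and then decreases strictly to $0$. Consequently:
\begin{itemize}
\item if $a>a_c$, then $\chi<0$ for every $\beta$;
\item if $0<a<a_c$, there are $0<\beta_-<\beta_+<\infty$ such that $\chi>0$ on $(\beta_-,\beta_+)$ and $\chi<0$ outside $[\beta_-,\beta_+]$.
\end{itemize}
Moreover $\liminf_{b\to\infty}a_c(b,u)/b>0$, so for any $a>0$ the second case occurs when $b$ is large.
\end{cor}

Thus the family \eqref{eq:lag} never has several blow up areas. They do appear if the second spiral turns the other way, and this answers Malrieu's Open question 3.

\begin{cor}\label{cor:two}
Let $b>1$, let $A_0$ be as in \eqref{eq:lag} and let $A_1$ be its transpose. For every $u>1/(1+b^2)$ close enough to $1/(1+b^2)$, there are $a>0$ and $\beta_1<\beta_2$ such that $\chi$ is negative for small $\beta$, positive at $\beta_1$, negative at $\beta_2$ and positive for large $\beta$.
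\end{cor}

In case (iii) we do not bound the number of blow up areas. One of the areas in Corollary \ref{cor:two} is unbounded, and we do not know whether two bounded ones can occur for \eqref{eq:ode}.

Section 2 expresses $\chi$, in case (i), through two Laplace transforms. Section 3, the main part of the note, counts the sign changes of their kernels and proves (i). Cases (ii) and (iii) are treated in Sections 4 and 5.

\section{The angular process and an expression of the exponent}

Let $B_i=A_i-\frac12(\tr A_i)\Id$. The stationary law of $(I_t)$ is $(1-u,u)$, so
\[
\chi=m(u)+\gamma,
\]
where $\gamma$ is the exponent of the traceless pair $(B_0,B_1)$.

\begin{lem}\label{lem:alg}
If $\kappa=0$, then $D$ does not change sign and $\chi$ does not depend on $\beta$. If $\kappa\ne0$, then $B_0$, $B_1$, $[B_0,B_1]$ form a basis of the traceless matrices, and the zeros of $D$ in $(0,1)$ are simple. If $D$ changes sign, then $\kappa<0$.
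\end{lem}

\begin{proof}
A traceless matrix satisfies $B^2=-(\det B)\Id$. So there are real numbers $q_0,q_1,q$ with $B_i^2=q_i\Id$ and $B_0B_1+B_1B_0=2q\,\Id$. The commutator anticommutes with both $B_i$, and
\[
D(u)=(1-u)^2q_0+2u(1-u)q+u^2q_1,\qquad \kappa=4(q_0q_1-q^2).
\]
The claims on $D$ follow. The Gram determinant of $B_0$, $B_1$, $[B_0,B_1]$ for the form $\frac12\tr(BB')$ is $-\kappa^2/4$, which gives the claim on the basis.

If $\kappa=0$, either the $B_i$ commute, or the kernel of their commutator is a line invariant under both. In each case \eqref{eq:ode} is triangular in some basis of $\mathbb C^2$. By variation of constants, $\chi$ is then the largest real part of an eigenvalue of $\bar A_u$.
\end{proof}

From now on $\kappa\ne0$. We set
\[
P=(1-u)B_0,\qquad Q=uB_1,\qquad r=\beta u(1-u).
\]
A stay in state $0$ followed by a stay in state $1$ has mean duration $1/r$. During it the traceless system multiplies $X$ by a matrix distributed as $Y=e^{E'Q/r}e^{EP/r}$, where $E,E'$ are independent standard exponential variables. Hence $\gamma=r\ell$, where $\ell$ is the top exponent of a product of independent copies of $Y$. The same product, with mean duration $2/r$, describes the system that switches between $P$ and $Q$ at rate $r$ in both directions. We call it the balanced system. Its exponent is $\gamma/2$.

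Following \cite{kha,blmz,lmr,lag}, we use polar coordinates. With $e_\theta=(\cos\theta,\sin\theta)$, the angular speed and the radial growth rate of a matrix $M$ are
\[
d_M(\theta)=\langle Me_\theta,e_{\theta+\pi/2}\rangle,\qquad \cA_M(\theta)=\langle Me_\theta,e_\theta\rangle .
\]
We use the index $0$ for $M=P$ and $1$ for $M=Q$. The angular process of the balanced system lives on $(\dR/\pi\mathbb Z)\times\{0,1\}$ and has generator
\[
LF(\theta,i)=d_i(\theta)\partial_\theta F(\theta,i)+r\big(F(\theta,1-i)-F(\theta,i)\big).
\]
Invariant probability measures exist by compactness. The semigroup preserves $\mathcal C^1$ functions, so these measures are characterized by $\int LF\,d\mu=0$ for all $F$ of class $\mathcal C^1$.

\begin{lem}\label{lem:fur}
We have $\gamma>0$, and $\frac1t\log\|X_t\|\to\chi$ a.s.\ for every $X_0\neq0$. For every invariant probability measure $\mu$,
\begin{equation}\label{eq:fk}
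\gamma=2\int\cA_i(\theta)\,\mu(d\theta,di).
\end{equation}
The number $\gamma$ is continuous in $(P,Q,r)$ on $\{\det[P,Q]\ne0,\ r>0\}$. If $D(0)\le0$ and $D(1)\le0$, then $\gamma\to0$ as $r\to0$.
\end{lem}

\begin{proof}
We use Furstenberg's theorem (\cite{fur}, \cite[Part A, Chapter II]{bl}). Let $(Y_n)$ be i.i.d.\ in $SL_2(\dR)$ with $\dE\log\|Y_1\|<\infty$. If the closed group generated by the support of their law is not compact and preserves no finite union of lines, then $\ell>0$ and $\frac1n\log\|Y_n\cdots Y_1x\|\to\ell$ a.s.\ for every $x\neq0$.

Here the group contains all the $e^{tP}$ and $e^{tQ}$, so it is $SL_2(\dR)$ by Lemma \ref{lem:alg}. This gives the first two claims. The time average of $\cA$ along the balanced system therefore tends a.s.\ to $\gamma/2$ from any starting point. Starting from $\mu$ and taking expectations gives \eqref{eq:fk}. When the parameters converge, every weak limit of invariant measures is invariant for the limiting generator, so \eqref{eq:fk} implies continuity.

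Finally, if $D(0),D(1)\le0$, then $\|e^{tP}\|$ and $\|e^{tQ}\|$ are at most $K(1+t)$ for some constant $K$. Thus $\gamma\le2r\log\big(K(1+1/r)\big)$.
\end{proof}

\emph{Until the end of Section 3 we assume that $D\le0$ on $[0,1]$.} By Lemma \ref{lem:alg}, $\omega=\sqrt{-D(u)}$ is positive. Choose a basis in which $P+Q=\omega J$, with $J$ as below. After a further rotation,
\[
P=\omega(cJ+k\Sigma),\quad Q=\omega\big((1-c)J-k\Sigma\big),\qquad
J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\quad \Sigma=\begin{pmatrix}0&1\\1&0\end{pmatrix},
\]
with $k>0$, because $\det[P,Q]=-4\omega^4k^2\ne0$. The assumption on $D$ means that
\[
|\lambda c+(1-\lambda)(1-c)|\ge k|2\lambda-1|\qquad\text{for all }\lambda\in[0,1].
\]
The affine function on the left equals $1/2$ at $\lambda=1/2$ and cannot vanish elsewhere in $[0,1]$. Hence $k\le c\le1-k$. Set
\[
f(\varphi)=c+k\cos\varphi\in[0,1],\qquad w=f(1-f),\qquad p=\frac r{2\omega}.
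\]
In states $0$ and $1$, the angle $\varphi=2\theta$ has speeds $2\omega f$ and $2\omega(1-f)$, and the radial rates are $\omega k\sin\varphi$ and $-\omega k\sin\varphi$.

Let $(\phi_t)$ be the flow of $\dot\varphi=w(\varphi)$ on $\dR$. Let $T=\int_0^{2\pi}d\varphi/w\in(0,+\infty]$, and define
\[
C(t)=\int_0^{2\pi}\cos\phi_{-t}(\varphi)\,\cos\varphi\,d\varphi,\qquad
S(t)=\int_0^{2\pi}\cos\phi_{-t}(\varphi)\,\sin\varphi\,d\varphi .
\]
None of these objects depends on $\beta$.

We have $T=\infty$ exactly when $k=\min(c,1-c)$, which is the case for \eqref{eq:lmr}. We shall reach this case \emph{by approximation}, replacing $k$ with a sequence $k_n<k$ tending to $k$. Then $T_n$ is finite, $T_n\to\infty$ by Fatou's lemma, and $C_n\to C$, $S_n\to S$ pointwise and boundedly.

\begin{lem}\label{lem:CS}
Assume $T<\infty$. The functions $C$ and $S$ are $T$-periodic with mean zero. Moreover $C$ is even, $S$ is odd, and $S>0$ on $(0,T/2)$.
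\end{lem}

\begin{proof}
We have $\phi_T(\varphi)=\varphi+2\pi$ and, since $w$ is even, $\phi_{-t}(-\varphi)=-\phi_t(\varphi)$. This gives periodicity and parity. The means vanish because $\int_0^T\cos\phi_{-t}(\varphi)\,dt$ does not depend on $\varphi$. Next,
\[
S(t)=\int_0^\pi\big(\cos\phi_{-t}(\varphi)-\cos\phi_t(\varphi)\big)\sin\varphi\,d\varphi .
\]
Write $\varphi=\phi_v(0)$ with $0<v<T/2$. The number $\cos\phi_s(0)$ is a strictly decreasing function of the distance from $s$ to $T\mathbb Z$. For $0<t<T/2$ we have $|v-t|<\min(v+t,T-v-t)$, so the integrand is positive.
\end{proof}

We write $\widehat F(p)=\int_0^\infty e^{-pt}F(t)\,dt$.

\begin{prop}\label{prop:formula}
Whether $T$ is finite or not,
\[
\gamma=\omega\,\Gamma(p),\qquad\text{where}\quad
\Gamma(p)=\frac{k^2\widehat C(p)}{Z(p)}\quad\text{and}\quad Z(p)=2\pi+k^2\widehat S(p)>0 .
\]
\end{prop}

\begin{proof}
Assume $T<\infty$. As in \cite[Lemma 2.1]{lag}, we look for the flux in state $0$. The periodic function
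\[
\Phi(\varphi)=p\int_0^\infty e^{-pt}f(\phi_{-t}(\varphi))\,dt
\]
takes its values in $(0,1)$ and solves $w\Phi'=p(f-\Phi)$. So the positive functions $\rho_0=\Phi/f$ and $\rho_1=(1-\Phi)/(1-f)$ satisfy the stationary equations
\[
(f\rho_0)'=p(\rho_1-\rho_0)=-\big((1-f)\rho_1\big)' .
\]
They have the same mass. Since $\rho_0=1-(1-f)\Phi'/p$, an integration by parts shows that this mass is
\[
2\pi+\frac kp\int_0^{2\pi}\Phi\sin\varphi\,d\varphi=2\pi+k^2\widehat S(p)=Z(p).
\]
By \eqref{eq:fk},
\[
\gamma=\frac{\omega k}{Z}\int_0^{2\pi}(\rho_0-\rho_1)\sin\varphi\,d\varphi
=\frac{\omega k}{pZ}\int_0^{2\pi}\Phi\cos\varphi\,d\varphi=\frac{\omega k^2\widehat C}{Z}.
\]
The case $T=\infty$ follows by approximation. Indeed $\gamma$ is continuous, and Lemma \ref{lem:CS} gives $S\ge0$ on $\dR_+$ in the limit, so that $Z\ge2\pi$.
\end{proof}

\section{Stability when the two flows turn the same way}

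The proof of Theorem \ref{thm:main}(i) rests on the following single crossing property.

\begin{prop}\label{prop:cross}
Assume $T<\infty$. For every $\eps\ge0$ there is $t_\eps\in(0,T/2)$ such that $C-\eps S$ is positive on $[0,t_\eps)$ and negative on $(t_\eps,T/2]$.
\end{prop}

We assume $T<\infty$ until this proposition is proved. We describe an arc by its midpoint $x$ and its half-length $y$. The flow $(\phi_t)$ runs through it in time
\[
\tau(x,y)=\int_{x-y}^{x+y}\frac{d\varphi}{w(\varphi)} .
\]
We have $\partial_y\tau>|\partial_x\tau|$, $\tau(x,0)=0$ and $\tau(x,\pi)=T$. So for $0<t<T$ the equation $\tau(x,y)=t$ has a unique solution $y=y_t(x)\in(0,\pi)$. It is smooth in $(t,x)$, even and $2\pi$-periodic in $x$, and satisfies $|\partial_xy_t|<1$ and $\partial_ty_t>0$.

\begin{lem}\label{lem:arc}
Let $G_\eps(x,y)=\cos2y-\eps(\sin2y-2y\cos2x)$. For $0<t<T$,
\[
C(t)-\eps S(t)=\int_0^\pi G_\eps(x,y_t(x))\,dx .
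\]
\end{lem}

\begin{proof}
Write $y=y_t(x)$ and substitute $\varphi=x+y$, so that $\phi_{-t}(\varphi)=x-y$. Since $y$ is even and $y'$ is odd,
\begin{align*}
C(t)&=\frac12\int_{-\pi}^\pi(\cos2x+\cos2y)(1+y')\,dx=\int_0^\pi\cos2y\,dx,\\
S(t)&=\frac12\int_{-\pi}^\pi(\sin2x+\sin2y)(1+y')\,dx=\int_0^\pi(\sin2y+y'\sin2x)\,dx .
\end{align*}
It remains to integrate the last term by parts.
\end{proof}

We now introduce the coordinates
\[
U=\frac{\cos y+\cos x}{\sin y},\qquad W=\frac{\cos y-\cos x}{\sin y}.
\]
They map $[0,\pi]\times(0,\pi)$ bijectively onto $\{UW\ge-1\}$. For fixed $x\in(0,\pi)$, each of them decreases strictly from $+\infty$ to $-\infty$ as $y$ goes from $0$ to $\pi$.

\begin{lem}\label{lem:order}
Let $0<t<T$ and $x_*\in[0,\pi]$, and let $(U_*,W_*)$ be the coordinates of $(x_*,y_t(x_*))$. For $0<x<\pi$, define $\eta(x)$ and $\zeta(x)$ by $U(x,\eta(x))=U_*$ and $W(x,\zeta(x))=W_*$. Then
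\begin{equation}\label{eq:between}
\min(\eta,\zeta)\le y_t\le\max(\eta,\zeta),
\end{equation}
with strict inequalities wherever $\eta\ne\zeta$. Moreover, if $U_*=\cot\alpha$ with $\alpha\in(0,\pi)$, then
\begin{equation}\label{eq:line}
\int_0^\pi G_\eps(x,\eta(x))\,dx=\pi\cos^2\alpha\,(\cos2\alpha-\eps\sin2\alpha).
\end{equation}
\end{lem}

\begin{proof}
For $\lambda,\lambda'>0$ we have, with $\arccot$ valued in $(0,\pi)$,
\[
\int_{x-y}^{x+y}\frac{\sqrt{\lambda\lambda'}\;d\varphi}{2\big(\lambda\cos^2\frac\varphi2+\lambda'\sin^2\frac\varphi2\big)}
=\arccot\frac{\lambda U+\lambda'W}{2\sqrt{\lambda\lambda'}} .
\]
Indeed the left side is the angle swept by the vector $(\sqrt\lambda\cos\frac\varphi2,\sqrt{\lambda'}\sin\frac\varphi2)$. This angle lies in $(0,\pi)$, and its cotangent is the scalar product of the two extreme vectors divided by their determinant.

Now $1/w=1/f+1/(1-f)$, and both $f$ and $1-f$ have the form $\lambda\cos^2\frac\varphi2+\lambda'\sin^2\frac\varphi2$ with $\lambda,\lambda'>0$. So $\tau$ is the restriction of a function of $(U,W)\in\dR^2$ which is strictly decreasing in each variable. At $y=\min(\eta,\zeta)$ we have $U\ge U_*$ and $W\ge W_*$, hence $\tau\le t$. This is strict if $\eta\neq\zeta$. The reverse holds at $y=\max(\eta,\zeta)$, which proves \eqref{eq:between}.

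Solving $U=\cot\alpha$ gives $\eta(x)=\alpha+\arcsin(\sin\alpha\cos x)$. Thus $\eta-\alpha$ changes sign under $x\mapsto\pi-x$. It follows that $\int_0^\pi\eta\cos2x\,dx=0$ and
\[
\int_0^\pi e^{2\mathrm i\eta}\,dx=e^{2\mathrm i\alpha}\int_0^\pi(1-2\sin^2\alpha\cos^2x)\,dx=\pi e^{2\mathrm i\alpha}\cos^2\alpha .
\]
This gives \eqref{eq:line}.
\end{proof}

Set
\[
h=\frac{U+W}2=\cot y,\qquad z=-UW=1-\frac{\sin^2x}{\sin^2y}.
\]
Then $\partial_yG_\eps=-2K_\eps$, where
\begin{equation}\label{eq:K}
K_\eps(x,y)=\sin2y+\eps(\cos2y-\cos2x)=\frac{2(h-\eps z)}{1+h^2}.
\end{equation}
The next lemma will show that $K_\eps$ is nonnegative on the graph of $y_t$ as long as $t<T/2$ and $C(t)\ge\eps S(t)$.

\begin{lem}\label{lem:key}
Let $0<t<T$.
\begin{enumerate}
\item[(a)] If $y_t$ takes the value $\pi/2$, then $C(t)<0$.
\item[(b)] If $y_t<\pi/2$ everywhere, let $1/\eps_*$ be the maximum of $z/h$ on the graph of $y_t$. Then $\eps_*>0$ and $C(t)\le\eps_*S(t)$.
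\end{enumerate}
\end{lem}

\begin{proof}
(a) Apply Lemma \ref{lem:order} at a point where $y_t(x_*)=\pi/2$. Then $U_*=\cos x_*=-W_*$. Since $W(x,\pi-y)=-U(x,y)$, we have $\zeta=\pi-\eta$. By \eqref{eq:between}, $\cos2y_t<\cos2\eta$ except for at most one value of $x$ in $(0,\pi)$. So \eqref{eq:line} gives $C(t)<\pi\cos^2\alpha\cos2\alpha$. The right side is nonpositive because $|\cot\alpha|\le1$.

(b) On the graph we have $h>0$, and $z=1$ at $x=0$, so the maximum is positive. Apply Lemma \ref{lem:order} at a point where it is attained, and let $h_*,z_*$ be the values of $h,z$ there. Then $h_*=\eps_*z_*$ and $0<z_*\le1$. We write $G$ and $K$ for $G_{\eps_*}$ and $K_{\eps_*}$.

By \eqref{eq:K}, $K\ge0$ both on the graph and at $y=0$. On $[0,\pi/2]$, the function
\[
y\mapsto K(x,y)=\sqrt{1+\eps_*^2}\,\sin(2y+\arctan\eps_*)-\eps_*\cos2x
\]
increases and then decreases. Hence $K\ge0$ for $0\le y\le y_t(x)$, and $G(x,\cdot)$ is nonincreasing there. With \eqref{eq:between} this gives
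\begin{equation}\label{eq:V}
C(t)-\eps_*S(t)\le\int_0^\pi G\big(x,\min(\eta,\zeta)\big)\,dx .
\end{equation}
The reflection $x\mapsto\pi-x$ preserves $G$ and exchanges $U$ and $W$. So the right side of \eqref{eq:V} is symmetric in $(U_*,W_*)$. Since $U_*W_*<0$, we may assume that $U_*>0$ and $V_*:=-W_*>0$. The relation $h_*=\eps_*z_*$ then reads
\begin{equation}\label{eq:eps}
2\eps_*=\frac1{V_*}-\frac1{U_*}.
\end{equation}
The right side of \eqref{eq:V} equals
\[
\int_0^\pi G(x,\eta)\,dx+2\iint_{\mathcal R}K\,dx\,dy,\qquad
\mathcal R=\{\zeta<y<\eta\}=\{U>U_*,\ W<-V_*\}.
\]
We show that both terms are nonpositive.

For the first one, $\alpha\in(0,\pi/2)$ and $U_*V_*\le1$. So \eqref{eq:eps} gives $2\eps_*\ge U_*-1/U_*=2\cot2\alpha$, and \eqref{eq:line} is nonpositive.

For the second one, note that $x<\pi/2$ on $\mathcal R$, because $U>W$. We can therefore use $(h,z)$ as coordinates on $\mathcal R$. We have $\partial_xh=0$, $|\partial_yh|=1+h^2$ and $|\partial_xz|=2\sqrt{1-z}\sqrt{h^2+z}$. On $\mathcal R$ the variable $z$ ranges over $(z_*,1)$. For fixed $z$, the variable $U$ ranges over $(U_*,z/V_*)$, and $h=\frac12(U-z/U)$. Thus
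\[
\iint_{\mathcal R}K\,dx\,dy=\int_{z_*}^1\frac{dz}{\sqrt{1-z}}\int_{h_-}^{h_+}(h-\eps_*z)\,g_z(h)\,dh,
\]
where
\[
g_z(h)=\frac1{(1+h^2)^2\sqrt{h^2+z}},\qquad
h_-=\frac12\Big(U_*-\frac z{U_*}\Big),\qquad h_+=\frac12\Big(\frac z{V_*}-V_*\Big).
\]
By \eqref{eq:eps}, the midpoint of $[h_-,h_+]$ is $\bar h=\eps_*(z_*+z)/2$, so $0<\bar h<\eps_*z$. As $g_z$ is a positive decreasing function of $|h|$, the inner integral is at most
\[
\int_{h_-}^{h_+}(h-\bar h)\,g_z(h)\,dh=\int_0^{h_+-\bar h}s\,\big(g_z(\bar h+s)-g_z(\bar h-s)\big)\,ds\le0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cross}]
The function $C-\eps S$ equals $\pi$ at $0$. Since $\tau(\pi/2,\pi/2)=T/2$, Lemma \ref{lem:key}(a) gives $C(T/2)<0$, while $S(T/2)=0$. It is therefore enough to show that the derivative of $C-\eps S$ is negative at each zero $t\in(0,T/2)$.

At such a zero $C(t)=\eps S(t)\ge0$, so $y_t$ omits the value $\pi/2$. As $y_t(\pi/2)<\pi/2$, case (b) of Lemma \ref{lem:key} applies. Since $S(t)>0$, it gives $\eps\le\eps_*$. By \eqref{eq:K}, $K_\eps\ge0$ on the graph of $y_t$. The inequality is strict at $x=\pi/2$, where $z<0$. Hence
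\[
(C-\eps S)'(t)=-2\int_0^\pi K_\eps(x,y_t(x))\,\partial_ty_t(x)\,dx<0 .\qedhere
\]
\end{proof}

We pass from the kernels to their Laplace transforms by the classical argument behind Laguerre's rule of signs (see \cite[Part V]{ps}).

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
The function $\Gamma$ is smooth and positive. It tends to $0$ as $p\to0$ by Lemma \ref{lem:fur}, and as $p\to\infty$ because $C$ and $S$ are bounded. So it has a maximum. Since $p$ is proportional to $\beta$, it suffices to prove that $\Gamma''(p_0)<0$ at every critical point $p_0$. There is then only one critical point.

Let $\eps=\Gamma(p_0)>0$ and
\[
\Psi(t)=-2\pi\eps+k^2\int_0^t(C-\eps S)(s)\,ds .
\]
Then $p\widehat\Psi(p)=Z(p)(\Gamma(p)-\eps)$. We claim that $\{t\in[0,T):\Psi(t)>0\}$ is an interval.

Suppose that $T<\infty$. By Proposition \ref{prop:cross}, $\Psi$ increases and then decreases on $[0,T/2]$. So does $t\mapsto\int_0^tC$, which vanishes at $0$ and $T/2$ and is thus nonnegative in between. For $T/2\le t\le T$, Lemma \ref{lem:CS} gives
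\[
\int_0^tC=-\int_0^{T-t}C\le0,\qquad \int_0^tS=\int_0^{T-t}S\ge0 .
\]
Hence $\Psi<0$ on $[T/2,T]$, and the claim follows. If $T=\infty$, we obtain by approximation that $\Psi(t)\ge\min(\Psi(s),\Psi(s'))$ whenever $0\le s<t<s'$. The claim follows again.

When $T$ is finite, $\Psi$ is $T$-periodic. So in both cases
\[
H(p):=\int_0^Te^{-pt}\Psi(t)\,dt=\frac{1-e^{-pT}}p\,Z(p)\,\big(\Gamma(p)-\eps\big).
\]
Thus $H(p_0)=H'(p_0)=0$, and $H''(p_0)$ has the sign of $\Gamma''(p_0)$. Since $\Psi(0)<0$ and $H(p_0)=0$, the interval on which $\Psi>0$ is not empty. Call it $(t_1,t_2)$. If $t_2$ were infinite, then $\int_0^T(t-t_1)e^{-p_0t}\Psi(t)\,dt$ would be positive, whereas it equals $-H'(p_0)-t_1H(p_0)=0$. So $t_2$ is finite, and
\[
H''(p_0)=\int_0^T(t-t_1)(t-t_2)\,e^{-p_0t}\,\Psi(t)\,dt<0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:lag}]
For the matrices \eqref{eq:lag},
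\[
m(u)=-a,\qquad D(u)=-1-u(1-u)(b-1/b)^2,\qquad \kappa=-(b^2-b^{-2})^2 .
\]
So Theorem \ref{thm:main}(i) applies, and only the last claim remains. As $b\to\infty$ we have $\omega\sim b\sqrt{u(1-u)}$. From $\det[P,Q]=u^2(1-u)^2\kappa$ we get $2k=u(1-u)(b^2-b^{-2})/\omega^2\to1$. Since $k\le c\le1-k$, we also have $c\to1/2$. By Lemma \ref{lem:fur} applied to $(P/\omega,Q/\omega)$, the number $\Gamma(1)$ has a positive limit. We conclude with $a_c\ge\omega\Gamma(1)$.
\end{proof}

\section{The case of real eigenvalues}

Suppose first only that $D(u)>0$, and now let $\omega=\sqrt{D(u)}$. We diagonalize $P+Q$. The off-diagonal entries of $P$ are then nonzero, because $\kappa\neq0$. After rescaling one basis vector,
\begin{equation}\label{eq:hyp}
P=\begin{pmatrix}\omega_0&\nu\\1&-\omega_0\end{pmatrix},\qquad
Q=\begin{pmatrix}\omega_1&-\nu\\-1&-\omega_1\end{pmatrix},\qquad \omega_0+\omega_1=\omega .
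\end{equation}
Since $\det[P,Q]=4\omega^2\nu$, the number $\nu$ has the sign of $\kappa$.

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
By Lemma \ref{lem:alg}, $D(u)>0$, so we can use \eqref{eq:hyp}. In the two states the slope $\xi=\tan\theta$ has speeds
\[
s_0(\xi)=1-2\omega_0\xi-\nu\xi^2,\qquad s_1(\xi)=-1-2\omega_1\xi+\nu\xi^2,\qquad s_0+s_1=-2\omega\xi .
\]
The polynomial $s_0$ has a positive root and $s_1$ has a negative root. This is clear if $\nu>0$. If $\nu<0$, the assumption on $D$ reads $|\lambda\omega_0+(1-\lambda)\omega_1|\ge\sqrt{-\nu}\,|2\lambda-1|$ for $\lambda\in[0,1]$. As in Section 2 this forces $\omega_0,\omega_1\ge\sqrt{-\nu}$, which gives the roots.

Let $\xi_0$ be the smallest positive root of $s_0$ and $\xi_1$ the largest negative root of $s_1$. Then $s_0>0$ on $[\xi_1,\xi_0)$ and $s_1<0$ on $(\xi_1,\xi_0]$. On $(\xi_1,\xi_0)$ set
\[
v(\xi)=\int_0^\xi\Big(\frac1{s_0}+\frac1{s_1}\Big),\qquad \rho_i=\frac{e^{-rv}}{|s_i|}.
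\]
The derivative $v'$ has the sign of $\xi$, and $v\to+\infty$ at both ends. We have
\begin{equation}\label{eq:rho}
\rho_0-\rho_1=v'e^{-rv},\qquad
\rho_0+\rho_1=\frac1\omega\Big(\frac1\xi+\omega_1-\omega_0-\nu\xi\Big)v'e^{-rv}.
\end{equation}
Near each end one of the $\rho_i$ is bounded, so the first identity shows that both are integrable, with equal masses. They solve $(s_0\rho_0)'=r(\rho_1-\rho_0)=-(s_1\rho_1)'$, and the fluxes $s_i\rho_i$ vanish at the ends. After normalization they thus define an invariant measure.

The first coordinate of the balanced system has logarithmic growth rates $\omega_0+\nu\xi$ and $\omega_1-\nu\xi$. On the support of our measure these differ from $\cA_i$ by $L\log|\cos\theta|$, whose integral is zero. So \eqref{eq:fk} gives
\[
\gamma=\omega+2\nu\,\frac{\int\xi(\rho_0-\rho_1)\,d\xi}{\int(\rho_0+\rho_1)\,d\xi}.
\]
For $t>0$ let $\xi_-(t)<0<\xi_+(t)$ be the two solutions of $v=t$, and let $j=1/|\xi_-\xi_+|$. Using \eqref{eq:rho} and substituting $t=v(\xi)$ on each side of $0$, we find
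\[
\gamma=\omega+\frac{2\omega\nu}{\int j\,d\pi_r-\nu}.
\]
Here $\pi_r$ is the probability measure on $(0,\infty)$ with density proportional to $(\xi_+-\xi_-)e^{-rt}$, and the denominator is positive and finite. The function $j$ is strictly decreasing, so
\[
\partial_r\int j\,d\pi_r=-\operatorname{Cov}_{\pi_r}(j(t),t)>0 .
\]
Hence $\partial_r\gamma$ has the sign of $-\nu$, which is that of $-\kappa$.
\end{proof}

\section{Two blow up areas in the plane}

When $D(u)$ is small and positive, the averaged traceless matrix is a weak saddle. We shall see that fast switching lowers its growth rate, whereas moderate switching raises it. Mallick and Marcq \cite{mm} described a similar reentrant transition for an oscillator with white parametric noise. The constant in the next lemma agrees with the first order coefficient found in \cite{ms} and \cite[Proposition 2]{mss} for matrices with nonnegative off-diagonal entries. Here there need not be an invariant cone, so we give a direct proof.

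\begin{lem}\label{lem:fast}
Assume that $D(u)>0$ and $\kappa<0$, and use the notation \eqref{eq:hyp}. As $r\to+\infty$, we have $\gamma\to\omega$ and $\limsup r(\gamma-\omega)\le\nu<0$.
\end{lem}

\begin{proof}
Let $M=P+Q$ and $N=P-Q$. Then
\[
d_M=-\omega\sin2\theta,\qquad \cA_M=\omega\cos2\theta,\qquad d_N(0)=2,\qquad d_N(\pi/2)=-2\nu .
\]
For each $r$, let $\dE$ be the expectation under some invariant measure, and let $\sigma=(-1)^i$. By \eqref{eq:fk}, $\gamma=\dE[\cA_M+\sigma\cA_N]$. For a smooth $\pi$-periodic function $F(\theta)$, invariance applied to $F$ and to $\sigma F$ gives
\begin{equation}\label{eq:inv}
\dE[(d_M+\sigma d_N)F']=0,\qquad 4r\,\dE[\sigma F]=\dE[(d_N+\sigma d_M)F'].
\end{equation}
The second identity shows that $\dE[\sigma F]=O(1/r)$ for each such $F$. Applying this to $d_MF'$, we get
\begin{equation}\label{eq:sigma}
4r\,\dE[\sigma F]=\dE[d_NF']+O(1/r).
\end{equation}
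In the first identity of \eqref{eq:inv}, $F'$ may be any smooth odd $\pi$-periodic function. We make three choices.

Let $\mu_\infty$ be a weak limit point of the law of $\theta$ as $r\to\infty$. The choice $F'=d_M$ gives $\dE[d_M^2]\to0$, so $\mu_\infty$ is carried by $\{0,\pi/2\}$.

Let $\psi$ be smooth, even and $\pi$-periodic, with values in $[0,1]$, equal to $0$ near $0$ and to $1$ near $\pi/2$. The choice $F'=\psi d_M$ gives $\dE[\sigma\psi d_Md_N]\le0$. By \eqref{eq:sigma},
\[
0\ge\int d_N\,(\psi d_Md_N)'\,d\mu_\infty=8\omega\nu^2\,\mu_\infty(\{\pi/2\}).
\]
So the law of $\theta$ converges to $\delta_0$, and $\gamma\to\omega$.

Finally take $F'=-(1-\psi)\tan\theta$, and add the first identity of \eqref{eq:inv} to the expression of $\gamma$. This gives
\[
\gamma=\omega-2\omega\,\dE[\psi\sin^2\theta]+\dE[\sigma R]\le\omega+\dE[\sigma R],\qquad R=\cA_N+d_NF' .
\]
Near $0$ we have $R=\omega_0-\omega_1+2\nu\tan\theta$. By \eqref{eq:sigma}, $4r\,\dE[\sigma R]\to d_N(0)R'(0)=4\nu$.
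\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(iii)]
Here $\kappa<0$ by Lemma \ref{lem:alg}. Fix any $\beta_1>0$. By Lemma \ref{lem:fur}, $\gamma(\beta_1,\cdot)$ is continuous and positive at $u_0$, whereas $D(u_0)=0$. Hence $\gamma(\beta_1,u)>\sqrt{D(u)}$ for all $u$ close to $u_0$ with $D(u)>0$. For such a $u$, Lemma \ref{lem:fast} shows that $\gamma(\beta,u)\to\sqrt{D(u)}$ as $\beta\to\infty$, and that $\gamma(\beta_2,u)<\sqrt{D(u)}$ for every large $\beta_2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:two}]
Both matrices have eigenvalues $-a\pm\mathrm i$, and
\[
D(u)=\Big((1-u)b-\frac ub\Big)\Big(ub-\frac{1-u}b\Big)
\]
passes from negative to positive values at $u_0=1/(1+b^2)$. In particular $\kappa<0$. We have $\chi=\gamma-a$, where $\gamma>0$ does not depend on $a$. Take $u$, $\beta_1$ and $\beta_2$ as in Theorem \ref{thm:main}(iii), and then any $a$ such that
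\[
\gamma(\beta_2,u)<a<\sqrt{D(u)} .
\]
This gives the stated signs at $\beta_1$, at $\beta_2$ and for large $\beta$. Since $D(0)=D(1)=-1$, Lemma \ref{lem:fur} gives $\chi\to-a<0$ as $\beta\to0$.
\end{proof}

Up to a change of time scale, these matrices are those of \cite[Example 1.4]{blmz}, which are studied there for $u=1/2$. The additional transitions come from taking $u$ near the point where the eigenvalues of $\bar A_u$ become real.

\begin{thebibliography}{99}

\bibitem{blmz} M. Bena\"im, S. Le Borgne, F. Malrieu and P.-A. Zitt. On the stability of planar randomly switched systems. \emph{Ann. Appl. Probab.}, 24:292--311, 2014.

\bibitem{bl} P. Bougerol and J. Lacroix. \emph{Products of Random Matrices with Applications to Schr\"odinger Operators}. Birkh\"auser, 1985.

\bibitem{dav} M. H. A. Davis. Piecewise-deterministic Markov processes: a general class of non-diffusion stochastic models. \emph{J. Roy. Statist. Soc. Ser. B}, 46:353--388, 1984.

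\bibitem{fur} H. Furstenberg. Noncommuting random products. \emph{Trans. Amer. Math. Soc.}, 108:377--428, 1963.

\bibitem{kha} R. Z. Khasminskii. Necessary and sufficient conditions for the asymptotic stability of linear stochastic systems. \emph{Theory Probab. Appl.}, 12:144--147, 1967.

\bibitem{lag} G. Lagasquie. A note on simple randomly switched linear systems. arXiv:1612.01861, 2016.

\bibitem{lmr} S. D. Lawley, J. C. Mattingly and M. C. Reed. Sensitivity to switching rates in stochastically switched ODEs. \emph{Commun. Math. Sci.}, 12:1343--1352, 2014.

\bibitem{mm} K. Mallick and P. Marcq. Noise-induced reentrant transition of the stochastic Duffing oscillator. \emph{Eur. Phys. J. B}, 38:99--102, 2004.

\bibitem{mal} F. Malrieu. Some simple but challenging Markov processes. \emph{Ann. Fac. Sci. Toulouse Math.}, 24:857--883, 2015. Numbering as in arXiv:1412.7516.

\bibitem{mss} P. Monmarch\'e, S. J. Schreiber and \'E. Strickler. Impacts of tempo and mode of environmental fluctuations on population growth: slow- and fast-limit approximations of Lyapunov exponents for periodic and random environments. arXiv:2408.11179, 2024.

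\bibitem{ms} P. Monmarch\'e and \'E. Strickler. Asymptotic expansion of the invariant measure for Markov-modulated ODEs at high frequency. arXiv:2309.16464, 2023.

\bibitem{ps} G. P\'olya and G. Szeg\H{o}. \emph{Problems and Theorems in Analysis II}. Springer, 1976.

\end{thebibliography}

\end{document}
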